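# How many expected order statistics can a test for convex-ordered families use?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a known distribution function, and let $F$ be the distribution function of a sample of size $n$. Lando and Benjrada test whether $G^{-1}\circ F$ is affine, against convexity or concavity, through a one-sided $L^p$ norm of $m$ discrepancies, one for each expected order statistic. They prove consistency for fixed $m$ under tail conditions, while some of their simulations favour $m$ between $n/10$ and $n/5$. We determine how fast $m$ may grow. We assume that $m\to\infty$, that $m=O(n)$, that $G$ is smooth and satisfies von Mises conditions, and that a fixed number of extreme ranks is dropped if $G$ is heavy-tailed. The tests are then consistent against all continuous alternatives, whatever their tails, if and only if $m=o(n)$ when $p<\infty$, and if and only if $m=o((n/\log n)^{2/3})$ when $p=\infty$. For $p<\infty$ and $m$ proportional to $n$, the power against each alternative with the same regularity as $G$ tends to an explicit limit smaller than 1. Replacing the norm by a signed sum restores consistency in the whole range $m=O(n)$.

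## 1. Introduction

Many shape constraints on a cumulative distribution function (CDF) $F$ say that $G^{-1}\circ F$ is convex, or concave, for a known CDF $G$. Convexity is written $F\le_c G$ and defines the convex transform order of van Zwet (1964). An exponential $G$ gives the increasing and decreasing hazard rate families (IHR, DHR). A log-logistic $G$ gives the increasing and decreasing odds rate families (IOR, DOR). With $\mathcal G$ the location-scale family of $G$, we consider the hypotheses
$$\mathcal H_0:F\in\mathcal G,\qquad \mathcal H_{1+}:F\le_cG,\ F\notin\mathcal G,\qquad \mathcal H_{1-}:F\ge_cG,\ F\notin\mathcal G .$$

The exponential case goes back to Proschan and Pyke (1967) and Bickel and Doksum (1969). For general $G$, Lando and Benjrada (2025) use the fact that the probability of not exceeding an expected order statistic is monotone in the convex transform order (van Zwet, 1964; Arab et al., 2025). They estimate $m$ such probabilities and take a one-sided $L^p$ distance from the null values. Their tests have monotone power, and are consistent for fixed $m$ under tail conditions on $F$ and $G$. Their IHR and IOR simulations place the best $m$ between 10% and 20% of $n$. For $p=\infty$, their simulated power falls quickly as $m$ increases. A theory for fixed $m$ does not cover these findings.

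The closest result for growing $m$ is due to Lando and Tedesco (2026). Under integrability conditions, they show that the process of estimated expected order statistics has the same weak limit as the ordinary quantile process. This first-order term cancels in the test statistic, so a finer scale is needed, as in the smoothed Bahadur–Kiefer theory of Csörgő and Horváth (1995). Central limit theorems for $L^p$ functionals of kernel estimators were obtained by Csörgő and Horváth (1988) and, in the one-sided case, by Lee et al. (2013). We borrow from that literature the idea of reducing the statistic to a sum of locally dependent variables.

Section 2 defines the tests and states the standing assumptions: $G$ is regular in the sense of Definition 1, some extreme ranks are omitted if $G$ is heavy-tailed, $m\to\infty$ and $m=O(n)$. Section 3 studies the estimated probabilities. Section 4 contains the main results. For $p<\infty$, we find the limit distribution and the local power, and show that $m=o(n)$ is necessary and sufficient for consistency against all continuous alternatives. For $p=\infty$, the condition is $m=o((n/\log n)^{2/3})$. We also show that a signed statistic avoids both obstructions. Section 5 evaluates the limiting power in an example: with $p=1$, $m\sim n/10$ and level $0.1$, a Weibull distribution with shape $1.1$ is detected only about half of the time as $n\to\infty$. All proofs are in Appendix A.

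## 2. Preliminaries

### 2.1. Notations

Write $Q_H=H^{-1}$, $w(u)=u(1-u)$, $u_j=j/(m+1)$ and $w_j=w(u_j)$. Let $B_j$ be a beta variable with parameters $j$ and $m+1-j$, independent of the sample. Let $I_j=\lceil nB_j\rceil$, and let $\mathbb E^*$ denote expectation over $B_j$ only. Put
$$\pi_j^H=H(\mathbb EQ_H(B_j)),\qquad \hat\mu_j=\mathbb E^*X_{I_j:n},\qquad D_j=D_j^F=\pi_j^G-\widetilde{\mathbb F}_n(\hat\mu_j).$$
Here $X_{1:n}<\dots<X_{n:n}$ is the ordered sample from $F$, and $\widetilde{\mathbb F}_n$ interpolates the points $(X_{i:n},i/n)$ linearly.

For fixed integers $k_0,k_1\ge0$, let $J=\{j:k_0<j\le m-k_1\}$. The statistics of Lando and Benjrada are
$$T_p^\pm=\big\|\big((D_j)_\pm\big)_{j\in J}\big\|_p,\qquad 1\le p\le\infty .$$
Fix $\alpha\in(0,1)$. The test rejects in favour of $\mathcal H_{1\pm}$ when $T_p^\pm$ is at least its $(1-\alpha)$-quantile under $G$.

An *alternative* for $T_p^+$ is a continuous CDF $F$ such that $Q_F\circ G$ is concave and not affine on the interior of the support of $G$. For $T_p^-$, concave is replaced by convex. The standard normal CDF is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Positive constants $c,C$ do not depend on $n$ or $j$. A statement holds *in the bulk* if it holds uniformly for $u_j$ in each compact subset of $(0,1)$.

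### 2.2. Regular distributions

**Definition 1.** A CDF $H$ is *regular* if $Q_H\in C^2(0,1)$, $Q_H'>0$, and
$$b_H(u)=\frac{w(u)\,Q_H''(u)}{2\,Q_H'(u)}$$
extends continuously to $[0,1]$.

The existence of the two limits is the von Mises condition of extreme value theory. The uniform, exponential, negative exponential, normal, logistic, Weibull, log-logistic, Fréchet and Cauchy distributions are regular.

**Standing assumptions.** The CDF $G$ is regular, $m=m_n\to\infty$, $m=O(n)$, and
$$k_0>-2b_G(0)-\tfrac32,\qquad k_1>2b_G(1)-\tfrac32. \tag{1}$$

Condition (1) involves only the known distribution. It allows $k_0=k_1=0$ in the first six examples above. For $G(x)=x/(1+x)$, it excludes only the rank $j=m$, whose expectation is infinite. The regime $m/n\to\infty$ is not treated in this paper.

For regular $F$, let $h=Q_G'/Q_F'$ be the generalised hazard rate on the quantile scale, and put
$$\delta=b_G-b_F=\tfrac12w\,(\log h)' .$$
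Then $F\le_cG$ if and only if $\delta\ge0$. Every continuous $\delta$ on $[0,1]$ arises from some regular $F$. For $\theta\in[0,1]$, let $F_\theta$ have quantile density $Q_G'h^{-\theta}$. Up to location, this path joins $F_0=G$ to $F_1=F$, and $b_{F_\theta}=b_G-\theta\delta$.

## 3. Estimating the non-exceedance probabilities

We generate all samples from the same uniform variables. Let $e_i$, $i\in\mathbb Z$, be independent standard exponentials, let $S_i=e_1+\dots+e_i$, and put $U_{i:n}=S_i/S_{n+1}$. The ordered sample from $H$ is $Q_H(U_{i:n})$. Let $\bar Q_H$ be the linear interpolant of $Q_H$ at the points $U_{i:n}$, and define
$$\bar V_j^H=\bar Q_H^{-1}\big(\mathbb E^*Q_H(U_{I_j:n})\big),\qquad \Gamma_j^H=S_{n+1}\big(\bar V_j^H-\mathbb E^*U_{I_j:n}\big).$$
The discrepancy $D_j^H$ depends on $H$ only through the empirical Jensen gap $\Gamma_j^H$, and decreases as this gap increases.

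**Proposition 1.** Let $F$ be regular, and suppose that (1) also holds for $F_{\bar\theta}$, where $\bar\theta\in[0,1]$. Let $H=F_{\theta_n}$ with $0\le\theta_n\le\bar\theta$. Then, with constants independent of $\theta_n$:

1. $|\pi_j^H-u_j|\le C/m$ for $j\in J$.
2. $|\pi_j^G-\pi_j^H|\le C\theta_n/m$ for $j\in J$, and $\pi_j^G-\pi_j^H=\theta_n(\delta(u_j)+o(1))/m$ in the bulk. If $\delta$ vanishes on $[\eta/2,1-\eta/2]$, the difference is $O(e^{-cm})$ uniformly for $u_j\in[\eta,1-\eta]$.
3. $\max_{j\in J}w_j^{1/8}\,|\Gamma_j^H-n(\pi_j^H-u_j)|=o_P(\sqrt{n/m})$.

The first-order expansion behind part 2 is classical (van Zwet, 1964). What we need is its uniformity, together with the empirical version in part 3.

An arbitrary alternative may have kinks, and all its expected order statistics may be infinite. The next result covers such cases.

**Proposition 2.** Let $F$ be any alternative in $\mathcal H_{1+}$. There are $\eta>0$ and deterministic numbers $\nu_j\in[0,1]$, vanishing unless $u_j\in[\eta,1-\eta]$, such that $\sum_j\nu_j\ge c\sqrt m$ and the following holds. For every $\epsilon>0$ there is $c_\epsilon>0$ such that, for large $n$, with probability at least $1-\epsilon$,
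$$\Gamma_j^G-\Gamma_j^F\ge c_\epsilon\,\frac n{\sqrt m}\,\nu_j\qquad\text{for all }j\in J.$$
Under $\mathcal H_{1-}$, the same bound holds for $\Gamma_j^F-\Gamma_j^G$.

## 4. Tests with a growing number of order statistics

Put
$$s=n^{-1/2}m^{-1/4}.$$
The results below can be read as follows. A regular alternative moves a central discrepancy by order $1/m$, while the noise has order $s$. The noise is correlated over about $\sqrt m$ consecutive ranks. Hence the sum of the positive parts moves by order 1 and fluctuates by order $sm^{3/4}=\sqrt{m/n}$.

### 4.1. Limit distribution

Let $\psi(x)=\Phi(x)-\mathbf 1(x\ge0)$, and let $Y$ be a centred stationary Gaussian process with covariance $R(t)=\int\psi(x)\psi(x+t)\,dx$. For $1\le p<\infty$, define
$$\sigma_p^2=\int_0^1w^{(p+1)/2}\,du\int_{\mathbb R}\operatorname{Cov}\big(Y(0)_+^p,Y(t)_+^p\big)\,dt,$$
$$\beta_p=p\,\mathbb E\big[Y(0)^{p-1};\,Y(0)>0\big]\int_0^1w^{(p-1)/4}\,\delta\,du .$$

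**Theorem 1.** Let $p<\infty$ and let $F$ be regular. Let $\theta_n\in[0,1]$ satisfy $\theta_n\sqrt{n/m}\to\tau<\infty$. Under the standing assumptions, $\sigma_p>0$, and there are constants $a_n^\pm$, independent of $F$ and $\theta_n$, such that under $F_{\theta_n}$
$$m^{-3/4}\big\{(T_p^\pm/s)^p-a_n^\pm\big\}\to_dN(\pm\tau\beta_p,\sigma_p^2).$$
Consequently, the rejection probability tends to $\Phi(\pm\tau\beta_p/\sigma_p-z_\alpha)$.

The null limit does not depend on $G$. Along these paths, the tests detect departures of order $\sqrt{m/n}$ and no smaller ones. In particular, their power against $\theta_n=O(n^{-1/2})$ tends to $\alpha$, however slowly $m$ diverges.

### 4.2. The range of consistency

**Theorem 2.** Let $p<\infty$. Under the standing assumptions, the test based on $T_p^\pm$ is consistent against every alternative if and only if $m=o(n)$. If this condition fails, the test is inconsistent against every regular alternative.

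**Theorem 3.** Under the standing assumptions:

1. The test based on $T_\infty^\pm$ is consistent against every alternative if and only if $m=o\big((n/\log n)^{2/3}\big)$. If this condition fails, the power against some regular alternative tends to $\alpha$ along a subsequence.
2. If $m/(n\log n)^{2/3}\to\infty$, the power tends to $\alpha$ against every regular alternative.

The sufficiency parts require no moment or tail condition on $F$. Thus its tail index need not be bounded or estimated in order to choose the ranks.

### 4.3. A signed statistic

The kernel $\psi$ integrates to zero, so the leading noise cancels when the discrepancies are added with their signs. Taking positive parts destroys this cancellation. Consider therefore
$$T^\circ=\sum_{j\in J}D_j .$$
Reject in favour of $\mathcal H_{1\pm}$ when $\pm T^\circ$ is at least its null $(1-\alpha)$-quantile.

**Theorem 4.** The power of the signed test is monotone in the convex transform order, for every $n$. Under the standing assumptions, the test is consistent against every alternative. For a regular alternative $F$, its power against $F_{\theta_n}$ tends to 1 whenever $\theta_n\sqrt{n/m}\to\tau\in(0,\infty)$.

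## 5. An example

For $p=1$, the limiting power depends on the alternative only through the Gini mean difference of the logarithm of its generalised hazard rate.

**Corollary 1.** Under the standing assumptions, let $F$ be a regular alternative and let $m/n\to r\in(0,\infty)$. The power of the test based on $T_1^\pm$ tends to
$$\Phi\left(\frac{\mathbb E|\log h(U)-\log h(U')|}{8\sigma_1\sqrt r}-z_\alpha\right),$$
where $U,U'$ are independent uniforms on $(0,1)$. Moreover, $3.12<1/(8\sigma_1)<3.34$.

Let $G$ be exponential and let $F$ be Weibull with shape $a>1$. Up to a constant, $\log h(U)$ is $1-1/a$ times the logarithm of a standard exponential variable. Its mean difference is therefore $2(1-1/a)\log2$. For $\alpha=0.1$, Corollary 1 gives the following values.

| Shape $a$ | Limit of $m/n$ | Limiting power of $T_1^+$ |
|---|---|---|
| 1.1 | 0.1 | between 0.48 and 0.52 |
| 1.1 | 0.2 | between 0.34 and 0.37 |
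| 1.5 | 0.1 | above 0.999, but below 1 |

The last row uses the shape with which Lando and Benjrada tuned $m$. For this shape the inconsistency would be hard to see in a simulation. In all three rows, the limiting power is $0.1$ for $T_\infty^+$ and 1 for $T^\circ$.

## Appendix A. Proofs

We treat $\mathcal H_{1+}$. For $\mathcal H_{1-}$, exchange concavity and convexity, replace each function $\phi(z)$ below by $\phi(-z)$, and reverse the shifts.

We use two standard facts about beta variables. First, Hoeffding's inequality gives $P(|B_j-u_j|\ge t)\le2e^{-2mt^2}$. Second, $(B_j-u_j)/\sqrt{w_j/m}$ has bounded moments of every order, and is asymptotically standard normal when $mw_j\to\infty$.

### Proof of Proposition 1

By reflection, assume $u=u_j\le1/2$. Write $B=B_j$ and $\pi=\pi_j^H$.

*Envelopes.* By (1), we can choose $A>\max\{1,-2b_G(0),-2b_{F_{\bar\theta}}(0)\}$ and $0<\gamma<1/32$ with $A+\gamma<k_0+3/2$. For a large constant $A'$, put
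$$q(x)=\frac{Q_H(x)-Q_H(u)}{Q_H'(u)},\qquad\rho(x)=q(x)-(x-u),\qquad K(x)=\Big(\frac ux\Big)^{A}+\Big(\frac{x}{u(1-x)}\Big)^{A'}.$$
The derivative of $\log Q_H'$ with respect to $\ell(x)=\log(x/(1-x))$ is $2b_H$. Hence
$$e^{-C|\ell(x)-\ell(u)|}\le q'(x)\le\frac{CK(x)}{1+|\ell(x)-\ell(u)|}, \tag{2}$$
and $|q''|\le C/u$ when $|x-u|\le u/2$. Treating this interval and its complement separately gives
$$|q(x)|\le CxK(x),\qquad|\rho'(x)|\le C\frac{|x-u|}uK(x),\qquad|\rho(x)|\le C\frac{(x-u)^2}{u}\,\frac xuK(x). \tag{3}$$
Since $A-1/2+\gamma<k_0+1\le j$, the formula for beta moments shows that, for some $r_0>1$,
$$(B/u)^{1/2-\gamma}K(B)\ \text{ and }\ (B/u)K(B)\ \text{ are bounded in }L^{r_0}. \tag{4}$$

Let $\Delta(x)=U_{\lceil nx\rceil:n}-x$. For every $\epsilon>0$ there are $C$ and events $\Omega_n$, of probability at least $1-\epsilon$, on which
$$|\Delta(x)|\le Cn^{-1/2}(x\vee n^{-1})^{1/2-\gamma},\qquad x/C\le x+\Delta(x)\le C(x\vee n^{-1})$$
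for all $x\in(0,1)$. On $\Omega_n$ we also require the reflected bounds, that $|S_{n+1}-n|\le C\sqrt n$, and that all uniform spacings are at most $C\log n/n$. These bounds follow from the strong law, the Hájek–Rényi inequality and a union bound for the $e_i$; see also Shorack and Wellner (1986). We work on $\Omega_n$, and put $B'=B+\Delta(B)$ and $V=q^{-1}(\mathbb E^*q(B'))$.

*Localisation.* The conditional laws of $\ell(B')-\ell(u)$ are uniformly tight. The variables $|q(B')|/u\le C(B/u)K(B)$ are uniformly integrable. By the definition of $V$,
$$u^{-1}\mathbb E^*(q(V)-q(B'))_+=u^{-1}\mathbb E^*(q(B')-q(V))_+ .$$
If $\ell(V)-\ell(u)\to-\infty$ along some sequence, the left side would tend to 0 by uniform integrability. The right side would stay away from 0, by tightness and the lower bound in (2). The limit $+\infty$ is excluded in the same way. Thus $|\ell(V)-\ell(u)|\le C$, and the same argument applies to $\pi$, with $B$ in place of $B'$. On any such bounded $\ell$-neighbourhood of $u$, we have $q'\asymp1$, $K\le C$ and $|q''|\le C/u$.

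*Parts 1 and 2.* By (3), (4) and Hölder's inequality, $|q(\pi)|=|\mathbb E\rho(B)|\le C/m$. This proves part 1.

Let $q_0$ be the function $q$ for $H=G$, and let $g=q-q_0$. Then
$$|g'(x)|\le C\theta_n|\ell(x)-\ell(u)|\max\{q'(x),q_0'(x)\}.$$
So $g$ satisfies the last bound in (3) with an extra factor $\theta_n$. Moreover,
$$q_0(\pi)-q_0(\pi_j^G)=\mathbb Eg(B)-g(\pi),\qquad|\mathbb Eg(B)|\le\frac{C\theta_n}m,\qquad|g(\pi)|\le\frac{C\theta_n}{m^2u}.$$
This gives the uniform bound in part 2. In the bulk, $g(x)=-\tfrac12\theta_n\{(\log h)'(u)+o(1)\}(x-u)^2$ as $x\to u$. Since $\operatorname{Var}B=w(u)/(m+2)$, the expansion follows. In the last case of part 2, $g$ vanishes on $[\eta/2,1-\eta/2]$, and $B$ leaves this interval with exponentially small probability. Hölder's inequality gives the claim.

*Part 3.* We have
$$V-\mathbb E^*B'-(\pi-u)=\mathbb E^*[\rho(B')-\rho(B)]-[\rho(V)-\rho(\pi)]. \tag{5}$$
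With $\omega=n^{-1/2}B^{1/2-\gamma}$, we claim that
$$|\rho(B')-\rho(B)|\le Cu^{-1}\omega K(B)\,\big(|B-u|+\omega+n^{-1}\big). \tag{6}$$
For $B\ge1/n$, this follows from (3) and the mean value theorem. For $B<1/n$, both points lie in $[B/C,C/n]$, where $|\rho'(x)|\le C(u/x)^A$ because $1/n\le Cu$. The left side is then at most $CB(u/B)^A\le C\omega K(B)$, while $u\le|B-u|+1/n$. This proves (6).

By (4), (6) and $m=O(n)$, the first term on the right of (5) is $O((mn)^{-1/2}u^{-2\gamma})$. Also $\mathbb E^*|\Delta(B)|\le Cn^{-1/2}u^{1/2-\gamma}$. Hence
$$|V-\pi|\le C|q(V)-q(\pi)|\le Cn^{-1/2}u^{1/2-2\gamma}.$$
By (3) and part 1, the second term is $O((mn)^{-1/2}u^{-4\gamma})$. The same bound therefore holds for (5).

In the bulk, the two terms cancel to first order. Indeed, $\rho'(x)=(q''(u)+o(1))(x-u)$ as $x\to u$, uniformly. The event $|B-u|>m^{-1/4}$ contributes $o((mn)^{-1/2})$, by (6) and Hölder's inequality. Up to $o((mn)^{-1/2})$, the two terms in (5) are thus
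$$\tfrac12q''(u)\,\mathbb E^*\big[2(B-u)\Delta(B)+\Delta(B)^2\big]\qquad\text{and}\qquad\tfrac12q''(u)(V-\pi)^2 .$$
The process $\sqrt n\Delta$ is asymptotically equicontinuous. Furthermore, $\mathbb E(B-u)=0$ and $V-\pi=\mathbb E^*\Delta(B)+O((mn)^{-1/2})$. So both expressions equal $\tfrac12q''(u)\Delta(u)^2+o_P((mn)^{-1/2})$. Since $4\gamma<1/8$, the quantity (5) multiplied by $u^{1/8}$ is $o_P((mn)^{-1/2})$, uniformly over all the ranks considered.

Finally, $V$ and $\bar V_j^H$ lie in the same spacing, whose length $d$ is at most $C\log n/n$. Hence
$$|\bar V_j^H-V|\le Cd\min(1,d/u)\le Cd^{1+\gamma}u^{-\gamma}=o(n^{-1})u^{-\gamma}.$$
Multiplying by $S_{n+1}$ and using $|(S_{n+1}-n)(\pi-u)|\le C\sqrt n/m$ proves part 3. ∎

### Proof of Proposition 2

The function $\kappa=Q_F\circ G$ is concave, strictly increasing and not affine. Let $\kappa'$ be its right derivative, and choose $\eta$ with $\kappa'(Q_G(2\eta))>\kappa'(Q_G(1-2\eta))$. For $u_j\in[\eta,1-\eta]$, put
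$$\kappa_j^\pm=\kappa'\big(Q_G(u_j\pm m^{-1/2})\big),\qquad\nu_j=\min\{1,\log(\kappa_j^-/\kappa_j^+)\}.$$
These logarithms are uniformly bounded. Each point of $[2\eta,1-2\eta]$ is interior to at least $\sqrt m$ of the intervals with endpoints $u_j\pm m^{-1/2}$. Hence $\sum\nu_j\ge c\sqrt m$.

Let $\bar\kappa$ interpolate $\kappa$ linearly at the points $Q_G(U_{i:n})$, so that $\bar Q_F=\bar\kappa\circ\bar Q_G$. Put
$$X^*=Q_G(U_{I_j:n}),\qquad\mu=\mathbb E^*X^*=\bar Q_G(\bar V_j^G),\qquad\mu'=\bar\kappa^{-1}(\mathbb E^*\bar\kappa(X^*))=\bar Q_G(\bar V_j^F).$$
If $k$ is a one-sided derivative of $\bar\kappa$ at $\mu'$, then
$$\mu-\mu'=\mathbb E^*\int_{\mu'}^{X^*}\Big(1-\frac{\bar\kappa'(x)}k\Big)dx . \tag{7}$$
The oriented integral is nonnegative by concavity. Thus $\Gamma_j^F\le\Gamma_j^G$ for all $j$. This is the coupling argument of Lando and Benjrada (2025, Lemma 1), which we now quantify.

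Work on $\Omega_n$ and let $u_j\in[\eta,1-\eta]$. The previous proof gives $|G(\mu)-u_j|\le Cm^{-1/2}$. Put $x_\pm=Q_G(u_j\pm(C+2)m^{-1/2})$. If $\mu'<x_-$, then $\mu-\mu'\ge cm^{-1/2}$.

Otherwise $\mu'\in[x_-,x_+]$. As the spacings are $o(m^{-1/2})$, we have $\bar\kappa'\ge\kappa_j^-$ to the left of $x_-$ and $\bar\kappa'\le\kappa_j^+$ to the right of $x_+$. Either $\kappa_j^-/k\ge e^{\nu_j/2}$ or $\kappa_j^+/k\le e^{-\nu_j/2}$. So (7) yields
$$\mu-\mu'\ge c\nu_j\min\{\mathbb E^*(x_--X^*)_+,\ \mathbb E^*(X^*-x_+)_+\}\ge c\nu_jm^{-1/2}.$$
The last step uses $\sup|\Delta|\le Cm^{-1/2}$ and the asymptotic normality of $B_j$.

The slopes of $\bar Q_G$ are bounded on $[\eta/2,1-\eta/2]$. In both cases, therefore, $\bar V_j^G-\bar V_j^F\ge c\nu_jm^{-1/2}$. Multiply by $S_{n+1}$. ∎

### Reduction to locally dependent variables

Put $L=n/\sqrt m$, so that $s=\sqrt L/n$ and $L\ge c\sqrt m$. Define
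$$v_i(x)=\min\{1,(x-i+1)_+\},\qquad\mathcal I_j=\{i\in\mathbb Z:|i-nu_j|\le L\log m\},$$
$$\xi_j(z)=L^{-1/2}\sum_{i\in\mathcal I_j}\big\{v_i(n\pi_j^G-z\sqrt L)-P(I_j\ge i)\big\}(e_i-1),\qquad\xi_j=\xi_j(0).$$
The map $z\mapsto z-\xi_j(z)$ is piecewise linear, with slopes $e_i$ or 1. Let $Z_j$ be its inverse, which is increasing. The random functions $Z_j$ form a $d_m$-dependent sequence, with $d_m=\lceil3\sqrt m\log m\rceil$.

By Proposition 1(1) and the beta tail bound, the coefficient $a_{ji}$ of $e_i-1$ in $\xi_j$ satisfies
$$|a_{ji}|\le CL^{-1/2}\exp\{-c(i-nu_j)^2/L^2\}. \tag{8}$$
In particular, $\xi_j$ has bounded moments of every order. Since $P(I_j\ge i)=\mathbb Ev_i(I_j)$, we also have
$$\operatorname{Var}\xi_j(z)\le L^{-1}\mathbb E\big|I_j-n\pi_j^G+z\sqrt L\big|\le\sqrt{w_j}+|z|L^{-1/2}+o(1). \tag{9}$$

Finally, let
$$\zeta_j=L^{-1/2}\sum_{i\notin\mathcal I_j}\{\mathbf 1(i<nu_j)-P(I_j\ge i)\}(e_i-1),\qquad y_j^H=\frac{n\pi_j^G-\mathbb EI_j-\Gamma_j^H}{\sqrt L}+\zeta_j .$$
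We have $\operatorname{Var}\zeta_j\le Ce^{-c\log^2m}$. Hence, for $H$ as in Proposition 1, there are numbers $\epsilon_n\to0$ such that, with probability tending to 1,
$$\big|m^{1/4}y_j^H-t_j^0-\sqrt{mn}\,(\pi_j^G-\pi_j^H)\big|\le\epsilon_nw_j^{-1/8}\quad\text{for all }j\in J. \tag{10}$$
Here $t_j^0=\sqrt{m/n}\,(nu_j-\mathbb EI_j)$ is bounded.

**Lemma 1.**

1. There are variables $M_j$, with uniformly bounded moments of every order, such that for all $y$
$$|Z_j(y)-y-\xi_j|\le M_jm^{-1/12}(1+|y|)^{2/3}.$$
2. With probability tending to 1, the numbers $D_j^H/s-Z_j(y)$ and $y_j^H-y$ have the same sign for all continuous $H$, all $j\in J$ and all $|y|\le m^{1/4}\sqrt{\log m}$.

*Proof.* Let $W(x)=\sum_{i\in\mathcal I_j}v_i(x)(e_i-1)$ and
$$N_j=\sup_t\frac{|W(n\pi_j^G+t)-W(n\pi_j^G)|}{(1+|t|)^{2/3}} .$$
By the inequalities of Doob and Rosenthal, the supremum of the numerator over $|t|\le2^k$ is $O(2^{k/2})$ in every $L^r$ with $r<\infty$. Summing over $k$ shows that $N_j$ has bounded moments. For $Z=Z_j(y)$,
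$$|Z-y-\xi_j|=|\xi_j(Z)-\xi_j(0)|\le N_jL^{-1/6}(1+|Z|)^{2/3}.$$
This implies $1+|Z|\le C(1+|y|+|\xi_j|+N_j^3)$. Substituting back proves part 1.

Let $\Lambda_j(z)$ be $z-\xi_j(z)$ with the sum extended to all integers $i$. It is strictly increasing. By the definition of $\Gamma_j^H$, the point $x=n\widetilde{\mathbb H}_n(\hat\mu_j)=n\pi_j^G-\sqrt L\,D_j^H/s$ satisfies
$$\sum_i\{v_i(x)-P(I_j\ge i)\}e_i=\Gamma_j^H .$$
Equivalently, $\Lambda_j(D_j^H/s)=y_j^H-\zeta_j$.

For $|z|\le\frac12\sqrt L\log m$, we have $\Lambda_j(z)=z-\xi_j(z)-\zeta_j$. The moment bounds give $\max_j(M_j+|\xi_j|)=o_P(m^a)$ for every $a>0$. So, by part 1, with probability tending to 1 all the values $Z_j(y)$ in part 2 lie in this range. Then $\Lambda_j(Z_j(y))=y-\zeta_j$, and part 2 follows. ∎

**Lemma 2.** Let $\phi(z)$ be $z_+^p$, $z$ or $(z-1)_+$, and let $g_j(y)=\mathbb E\phi(Z_j(y))$. Then $g_j$ is locally absolutely continuous. Uniformly for bounded $y$, we have $0\le g_j'(y)\le Cw_j^{-1/4}$ if $w_j\ge m^{-1/3}$, and in the bulk
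$$g_j'(y)=\mathbb E\phi'\big(y+w_j^{1/4}Y(0)\big)+o(1).$$

*Proof.* Let $f_{j,z}$ be the density of $\xi_j(z)$. Since $P(Z_j(y)>z)=P(\xi_j(z)>z-y)$, Fubini's theorem gives
$$g_j'(y)=\int\phi'(z)f_{j,z}(z-y)\,dz .$$
The density $f_{j,z}$ is log-concave, being a convolution of log-concave densities. We use two facts about such densities. If the mean is 0 and the variance is $\sigma^2$, the density is at most $C\sigma^{-1}e^{-c|x|/\sigma}$, with absolute constants (Kim and Samworth, 2016). Weak convergence to a nondegenerate normal law implies uniform convergence of the densities (Cule and Samworth, 2010).

If $w_j\ge m^{-1/3}$, then $mw_j\to\infty$ and $L\sqrt{w_j}\to\infty$. Hence at least $cL\sqrt{w_j}$ indices $i\in\mathcal I_j$ satisfy $P(I_j\ge i)\in[1/4,3/4]$. All but at most one of them have $v_i\in\{0,1\}$, so $\operatorname{Var}\xi_j(z)\ge c\sqrt{w_j}$ for every $z$. With (9), this gives
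$$f_{j,z}(z-y)\le Cw_j^{-1/4}e^{-c\sqrt{|z|}},$$
and the first claim follows.

Let $u_j\to u\in(0,1)$ and fix $z$. If $(i-nu_j)/(L\sqrt{w(u)})\to x\neq0$, the expression in braces in $\xi_j(z)$ tends to $\psi(x)$. A Riemann sum, dominated as in (8), gives $\operatorname{Var}\xi_j(z)\to\sqrt{w(u)}R(0)$. The coefficients are at most $L^{-1/2}$, so Lindeberg's theorem yields $\xi_j(z)\to_dw(u)^{1/4}Y(0)$. The densities then converge uniformly, and dominated convergence gives the second claim. ∎

**Lemma 3.** Let $\phi(z)$ be $z_+^p$ or $z$, and put $\Xi_n=m^{-3/4}\sum_{j\in J}\{\phi(\xi_j)-\mathbb E\phi(\xi_j)\}$. For deterministic $t_j$ with $|t_j|\le Cw_j^{-1/8}$,
$$m^{-3/4}\sum_{j\in J}\big\{\phi(Z_j(m^{-1/4}t_j))-g_j(0)\big\}=\Xi_n+\frac1m\sum_{j\in J}t_j\,\mathbb E\phi'\big(w_j^{1/4}Y(0)\big)+o_P(1).$$
If $\phi(z)=z_+^p$, then $\Xi_n\to_dN(0,\sigma_p^2)$ and $\sigma_p>0$. If $\phi(z)=z$, then $\Xi_n\to_P0$.

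*Proof.* Put $y_j=m^{-1/4}t_j=O(m^{-1/8})$. By Lemma 1(1), $\phi(Z_j(y_j))-\phi(\xi_j)$ is $O(m^{-1/12})$ in $L^2$. The sum of these differences has variance $O(d_mm^{5/6})=o(m^{3/2})$.

It remains to evaluate $\sum\{g_j(y_j)-g_j(0)\}$. The ranks with $w_j<m^{-1/3}$ contribute $O(m^{2/3})=o(m^{3/4})$. For the others, use Lemma 2 and the integrability of $w^{-3/8}$. This proves the expansion.

Suppose that $u_j\to u\in(0,1)$ and $(k-j)/\sqrt{mw(u)}\to t$. The Lindeberg argument above gives $(\xi_j,\xi_k)\to_dw(u)^{1/4}(Y(0),Y(t))$, with convergence of all moments. Cutting the two sums at the midpoint of $nu_j$ and $nu_k$ makes them independent. So (8) gives
$$|\operatorname{Cov}(\phi(\xi_j),\phi(\xi_k))|\le Ce^{-c(j-k)^2/m}.$$
By dominated convergence,
$$\operatorname{Var}\Xi_n\to\int_0^1\sqrt w\int_{\mathbb R}\operatorname{Cov}\big(\phi(w^{1/4}Y(0)),\phi(w^{1/4}Y(t))\big)\,dt\,du .$$
For $\phi(z)=z$, the limit is zero because $\int R=(\int\psi)^2=0$.

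For $\phi(z)=z_+^p$, the limit is $\sigma_p^2$. By the Hermite expansion, $\operatorname{Cov}(Y(0)_+^p,Y(t)_+^p)$ is a power series in $R(t)$ with nonnegative coefficients. Each power of $R$ is integrable and positive definite, so its integral is nonnegative. The coefficient of $R^2$ is positive, since $\mathbb E[N_+^p(N^2-1)]=p\,\mathbb EN_+^p>0$ for a standard normal $N$. Hence $\sigma_p>0$.

Consider a $d$-dependent sequence of centred variables, $d\ge1$, whose sum has variance 1. The Kolmogorov distance of the sum from the standard normal law is at most $Cd^2$ times the sum of the third absolute moments (Chen and Shao, 2004, Theorem 2.6). Here this bound is $O(d_m^2m^{-5/4})=o(1)$. ∎

From now on, put $a_n=\sum_{j\in J}g_j(m^{-1/4}t_j^0)$.

### Proof of Theorem 1

Let $\phi(z)=z_+^p$ and $H=F_{\theta_n}$. Passing to subsequences, we may assume that $\theta_n\to0$ or that $\theta_n\ge c$.

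In the first case, Proposition 1 applies with a small $\bar\theta$. Let $t_j=t_j^0+\sqrt{mn}(\pi_j^G-\pi_j^H)$. These numbers are bounded, and $t_j-t_j^0=\tau\delta(u_j)+o(1)$ in the bulk. By (10) and Lemma 1(2), with probability tending to 1, $(T_p^+/s)^p$ lies between the two sums
$$\sum_{j\in J}\phi\Big(Z_j\big(m^{-1/4}(t_j\pm\epsilon_nw_j^{-1/8})\big)\Big).$$
Applying Lemma 3 to both gives
$$m^{-3/4}\{(T_p^+/s)^p-a_n\}=\Xi_n+\tau\beta_p+o_P(1).$$

In the second case, $m\asymp n$, so $ms\to\infty$. Enlarge $k_0$ and $k_1$ so that (1) also holds for $F$, and apply the same argument to the smaller set of ranks. Let $k$ be its least element. Both $\pi_j^G$ and $\widetilde{\mathbb H}_n(\hat\mu_j)$ are nonnegative and increasing in $j$. Hence, for $j<k$,
$$|D_j|/s\le C/(ms)+|D_k|/s=O_P(1). \tag{11}$$
The upper ranks are handled in the same way. The finitely many omitted ranks therefore change $(T_p^+/s)^p$ by $O_P(1)$ and $a_n$ by $O(1)$, which is negligible.

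The case $\theta_n=0$ shows that the critical value of $(T_p^+/s)^p$ is $a_n+m^{3/4}(\sigma_pz_\alpha+o(1))$. The formula for the power follows. ∎

### Proof of Theorem 2

If $m\ne o(n)$, then $m/n\to r\in(0,\infty)$ along a subsequence. Theorem 1 with $\theta_n=1$ shows that the power against any regular alternative has a limit below 1 along it.

For the converse, let $F$ be any alternative, and let $\phi(z)$ be $z_+^p$ or $z$. Fix $\epsilon>0$, and take $\nu_j$ and $c_\epsilon$ from Proposition 2. Fix $\tau>0$ such that $\tau\le c_\epsilon\sqrt{n/m}$ for large $n$, and put
$$y_j=m^{-1/4}(t_j^0-\epsilon_nw_j^{-1/8}),\qquad x_j=\tau m^{1/4}\nu_j .$$
By Proposition 2, (10) for $H=G$, and Lemma 1(2), we have $D_j^F/s\ge Z_j(y_j+x_j)$ for all $j\in J$, with probability at least $1-\epsilon-o(1)$.

Let $\chi(z)=(z-1)_+$. Since $\phi-\chi$ is nondecreasing, on this event
$$\sum_j\phi(D_j^F/s)\ge\sum_j\phi(Z_j(y_j))+\sum_j\Psi_j,\qquad\Psi_j=\chi(Z_j(y_j+x_j))-\chi(Z_j(y_j)).$$

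Lemma 1(1) gives $\mathbb E\Psi_j\ge x_j-C(1+x_j)^{2/3}$, which exceeds $x_j/2$ for large $x_j$. For bounded $x_j$, apply Lemma 2 to $\chi$, recalling that $x_j=0$ unless $u_j\in[\eta,1-\eta]$. Together these give $\mathbb E\Psi_j\ge cx_j$, with $c$ independent of $\epsilon$ and $\tau$.

By Lemma 1(1) again, $\Psi_j$ differs from $\chi(\xi_j+y_j+x_j)-\chi(\xi_j+y_j)$ by $O(m^{-1/12}(1+x_j)^{2/3})$ in $L^2$. The latter variable lies in $[0,x_j]$ and is a 1-Lipschitz function of $\xi_j$. Its variance is thus at most $\min(x_j^2,C)$. As $x_j\le\sqrt m$, we obtain $\operatorname{Var}\Psi_j\le C(x_j+m^{-1/6})$. Since $\sum x_j\ge c\tau m^{3/4}$,
$$\operatorname{Var}\sum_j\Psi_j\le Cd_m\Big(\sum_jx_j+m^{5/6}\Big)=o\Big(\big(\textstyle\sum_jx_j\big)^2\Big).$$
Chebyshev's inequality and Lemma 3 now give, with probability at least $1-\epsilon-o(1)$,
$$m^{-3/4}\Big\{\sum_j\phi(D_j^F/s)-a_n\Big\}\ge\Xi_n+c_1\tau, \tag{12}$$
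where $c_1>0$ is independent of $\epsilon$ and $\tau$.

If $m=o(n)$, then $\tau$ may be taken arbitrarily large, while $\Xi_n$ is tight and the normalised critical value converges. So the lower limit of the power is at least $1-\epsilon$, and $\epsilon$ is arbitrary. ∎

### Proof of Theorem 3

Put $\lambda=1/(ms)=n^{1/2}m^{-3/4}$. The condition in part 1 is equivalent to $\lambda/\sqrt{\log m}\to\infty$. The condition in part 2 is equivalent to $\lambda\sqrt{\log m}\to0$.

By Lemma 1, if $\max_j|y_j^H|\le\log m$ with probability tending to 1, then
$$\max_{j\in J}|D_j^H/s-y_j^H-\xi_j|=o_P(m^{-1/20}). \tag{13}$$
Bernstein's inequality gives
$$P(|\xi_j|>x)\le2\exp\{-c\min(x^2/\operatorname{Var}\xi_j,\ x\sqrt L)\}. \tag{14}$$

*Sufficiency.* By (9), (10), (13) and (14), the critical value of $T_\infty^+/s$ is eventually at most $C_0\sqrt{\log m}$, for some constant $C_0$. Let $F$ be an alternative. Some rank has $\nu_j\ge cm^{-1/2}$. For this rank, Proposition 2 gives $y_j^F\ge c\,c_\epsilon\lambda-1\ge2C_0\sqrt{\log m}$ with probability at least $1-\epsilon-o(1)$. Lemma 1 then gives, with the same lower bound on the probability,
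$$D_j^F/s\ge Z_j\big(2C_0\sqrt{\log m}\big)>C_0\sqrt{\log m}.$$
So the test is consistent.

*A criterion for trivial power.* For $\eta\le1/4$, let $J_\eta=\{j:u_j\in[\eta,1-\eta]\}$. By Komlós et al. (1976), the first $n$ partial sums of $e_i-1$ can be coupled with those of independent standard normals, with maximal error $O_P(\log n)$. Let $\hat\xi_j$ be $\xi_j$ computed from these normals. The coefficients $a_{ji}$ have total variation $O(L^{-1/2})$ in $i$, so summation by parts gives
$$\max_{j\in J_\eta}|\xi_j-\hat\xi_j|=O_P(L^{-1/2}\log n).$$

Let $\hat M=\max_{j\in J_\eta}\hat\xi_j$. For large $n$, the set $J_{1/4}$ indexes at least $m^{1/3}$ independent variables $\hat\xi_j$, with variances bounded below. Hence $\hat M\ge3c_0\sqrt{\log m}$ with probability tending to 1, where $c_0>0$ does not depend on $\eta$. By (9) and (14), we can fix $\eta$ so small that $\max_{j\in J\setminus J_\eta}|\xi_j|\le c_0\sqrt{\log m}$ with probability tending to 1.

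Suppose that a regular $H$ satisfies (1) and
$$\max_{j\in J}\frac{|\pi_j^G-\pi_j^H|}s\le c_0\sqrt{\log m},\qquad\max_{j\in J_\eta}\frac{|\pi_j^G-\pi_j^H|}s=o\Big(\frac1{\sqrt{\log m}}\Big). \tag{15}$$
By (10) and (13), under both $G$ and $H$ the maximum is attained in $J_\eta$ with probability tending to 1, and
$$T_\infty^+/s=\hat M+o_P\big(1/\sqrt{\log m}\big).$$
Nazarov's inequality applies to a maximum of at most $m$ centred jointly Gaussian variables with variances bounded below. It gives $\sup_xP(|\hat M-x|\le t)\le Ct\sqrt{\log m}$ (Chernozhukov et al., 2017, Lemma A.1). So both laws of $T_\infty^+/s$ are at Kolmogorov distance $o(1)$ from the continuous law of $\hat M$. The power against $H$ therefore tends to $\alpha$.

*Necessity.* If the condition in part 1 fails, then $\lambda\le C\sqrt{\log m}$ along a subsequence. Take a regular $F$ whose function $\delta$ is nonnegative, nonzero and supported in $[\eta/4,\eta/2]$. Every $F_\theta$ satisfies (1). By Proposition 1(2), $H=F_\theta$ satisfies (15) along the subsequence, for a sufficiently small fixed $\theta>0$.

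*Part 2.* If $\lambda\sqrt{\log m}\to0$, Proposition 1(2) gives (15) for every regular $H$ that satisfies (1). For any other regular $H$, enlarge $k_0$ and $k_1$. The omitted ranks satisfy (11), so with probability tending to 1 they do not affect the maximum. ∎

### Proof of Theorem 4

The nonnegativity of (7) uses only the concavity of $\kappa$. So $F\le_cH$ implies $D_j^F\ge D_j^H$ simultaneously for all $j$, and the power is monotone.

With $\phi(z)=z$, the proof of Theorem 1 gives
$$m^{-3/4}(T^\circ/s-a_n)\to_P\tau\int_0^1\delta\,du$$
under $F_{\theta_n}$. The normalised critical value therefore tends to 0, and the last assertion follows.

For an arbitrary alternative, fix $\epsilon>0$. Since $m=O(n)$, inequality (12) holds for some $\tau>0$. As $\Xi_n\to_P0$, the lower limit of the power is at least $1-\epsilon$. ∎

### Proof of Corollary 1

Apply Theorem 1 with $\theta_n=1$ and $\tau=r^{-1/2}$. Since $h$ is monotone,
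$$|\beta_1|=\tfrac14\int_0^1w\,|(\log h)'|\,du=\tfrac18\,\mathbb E|\log h(U)-\log h(U')| .$$

Put $\varrho=R(t)/R(0)$. For a bivariate normal pair,
$$\operatorname{Cov}(Y(0)_+,Y(t)_+)=\frac{R(t)}4+\frac{R(0)}{2\pi}\Big(\sqrt{1-\varrho^2}+\varrho\arcsin\varrho-1\Big).$$
The bracket is an even power series with nonnegative coefficients, so it lies between $\varrho^2/2$ and $(\pi/2-1)\varrho^2$. Using $\int R=0$ and $\int w=1/6$, we get
$$\frac{\int R^2}{24\pi R(0)}\le\sigma_1^2\le(\pi-2)\frac{\int R^2}{24\pi R(0)} .$$
The Fourier transform of $R$ is $(1-e^{-x^2/2})^2/x^2$. Inversion and Plancherel's identity give
$$R(0)=\frac{\sqrt2-1}{\sqrt\pi},\qquad\int R^2=\frac{2\sqrt2}{3\sqrt\pi}\big(1+3\sqrt2-3\sqrt3\big).$$
Hence $0.001403<\sigma_1^2<0.001603$, which yields the stated bounds. ∎
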